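# Honest inference for mean differences from one data matrix with arbitrary two-way dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the samples in a genomic study are dependent, their covariance can be learned from the genes and used in generalized least squares (GLS). Existing guarantees for this strategy restrict the two covariance matrices in ways that are hard to check from a single data matrix. We ask how much of the gain from GLS survives if a test must keep its level for *every* row covariance and *every* column covariance. For Gaussian data with $n$ samples and many null genes, we construct a confidence interval with this guarantee in finite samples. Let $\rho$ bound the ratio of the ordinary least squares standard error to the GLS standard error, and let $\ell=\log(1/\alpha)$ for the level $\alpha$. We show that the smallest uniformly detectable effect is of order $\sqrt{\ell}\,(1+\rho\sqrt{\ell/n})$ GLS standard errors. The oracle detection boundary is attained, including its constant, if and only if $\rho^2\ell=o(n)$. No number of additional genes removes this barrier. We also give simultaneous intervals that need no control genes, only a bound on the number of nonzero mean differences.

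*Keywords:* two-group comparison, matrix-variate data, generalized least squares, design effect, minimax testing

## 1 Introduction

A differential expression study produces one $n\times m$ matrix, with samples in rows and genes in columns. The genes are correlated, and Efron (2009) argued that the samples can be correlated too. Hornstein, Fan, Shedden and Zhou (2019), hereafter HFSZ, describe both effects by a Kronecker covariance $A\otimes B$. They treat the genes as quasi-replicates, estimate the sample-wise covariance $B$ from them, and compare two groups by GLS. They measure the potential benefit by the *standard deviation ratio* $\rho$, which is the standard error of ordinary least squares (OLS) divided by that of GLS.

Such a method is calibrated only if the genes carry enough independent information about $B$. HFSZ secure this through conditions on the eigenvalues of $A$ and $B$ and on the sparsity of their inverses. These conditions are difficult to verify, because dependence along one axis of the matrix resembles dependence along the other. A large apparent gain from GLS could therefore be an artifact of correlated genes.

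Call a test *honest* if it keeps its level for all $A$ and $B$. How much of the gain $\rho$ can an honest test collect?

### 1.1 Our approach and contributions

An honest test can collect the whole gain when $\rho$ is of smaller order than $\sqrt{n/\log(1/\alpha)}$. In the worst case over $B$, the gain saturates at that order.

The positive result rests on an upper confidence bound for the true standard error of a feasible GLS estimator. The bound holds for all $A$ and $B$ (Theorem 1). It is asymptotically tight when the effective number of genes is large and $\rho$ is below the threshold (Theorem 2). To obtain it, we view the estimation error as the prediction error of a minimum-norm interpolant, fitted one residual row at a time. The sequence of interpolants has a law that does not depend on $B$, and its last steps reveal the size of the next error. These steps mislead only when the interpolation has nearly exhausted the variation in the genes. That situation can be recognized from the data, because it produces a very large apparent gain.

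The matching lower bound (Theorem 4) uses only *independent samples* under the null hypothesis. Such data can imitate independent genes, dependent samples, and one highly significant gene. Theorem 5 removes the need for known control genes.

### 1.2 Related work

HFSZ build on Zhou (2014) and prove consistent estimation of the GLS variance under the structural conditions above. Allen and Tibshirani (2012) decorrelate the data using regularized covariance estimates. Wang et al. (2017) obtain asymptotically valid tests with a fixed number of latent factors and independent noise. McKennan and Nicolae (2022) allow correlated samples whose covariance has a known linear structure. To our knowledge, no earlier procedure combines oracle GLS precision with coverage for all $A$ and $B$, and the threshold on $\rho$ is new.

The point estimator in Algorithm 1 is not new. It is Rao's (1967) covariance adjustment computed from control genes, that is, the RUV-inv estimator of Gagnon-Bartsch, Jacob and Speed (2013). Shen et al. (2023) show that its GLS and interpolation forms agree. Their model-based inference assumes errors that are independent along at least one axis. Atanasov, Zavatone-Veth and Pehlevan (2024) derive asymptotically exact risk estimates for ridge regression with a matrix normal design, using knowledge of the sample correlations. Our bound needs no such knowledge.

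Hoff (2016) shows that there are no useful invariant tests for arbitrary row covariance in the presence of arbitrary column covariance. Our lower bound also confuses the two axes by a mixture argument, but concerns the mean. The upper bound borrows the idea of recursive residuals from Brown, Durbin and Evans (1975). Lemma S1 is an observable version of known bounds on random sections of ellipsoids (Gordon, 1988; Hinrichs et al., 2021).

### 1.3 Notation and organization

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $A_J$ for a principal submatrix. The standard normal distribution function is $\Phi$, and $z_p=\Phi^{-1}(1-p)$. Unless stated otherwise, $c,C$ are positive absolute constants that may change between occurrences.

Section 2 gives the model and two algorithms, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

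## 2 Models and methods

**The model.** We observe
$$X=D\beta+B^{1/2}ZA^{1/2}\in\mathbb R^{n\times m},\tag{1}$$
where $Z$ has independent standard normal entries and $A,B$ are unknown positive definite matrices. The columns of $D\in\mathbb R^{n\times2}$ indicate two nonempty groups. With $\delta=(1,-1)^T$, the vector of mean differences is $\gamma=\beta^T\delta$. The OLS and GLS weights are
$$u=D(D^TD)^{-1}\delta,\qquad w=B^{-1}D(D^TB^{-1}D)^{-1}\delta .$$
The design effect and the standard deviation ratio are
$$\sigma^2(B)=w^TBw=\delta^T(D^TB^{-1}D)^{-1}\delta,\qquad \rho(B)=\sqrt{u^TBu}\,/\,\sigma(B).$$
We abbreviate $\sigma(B)$ to $\sigma$. The oracle GLS estimator of $\gamma_j$ has standard error $\sigma\sqrt{a_{jj}}$.

Put $N=n-2$ and $N_0=\lfloor N/2\rfloor$. Let the columns of $H\in\mathbb R^{n\times N}$ be an orthonormal basis of the orthogonal complement of the range of $D$. The basis is chosen independently of $X$, and we condition on it except in Proposition 3. The residual matrix and the OLS estimate are
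$$R=H^TX,\qquad y=X^Tu .$$

### 2.1 Control gene method

Suppose first that we know a set $J$ of at least $n$ genes with $\gamma_J=0$.

---

**Algorithm 1: GLS with a certified standard error**

Input: $X$, controls $J$, a gene $j\notin J$, and levels $0<\alpha_0<\alpha<1$.

Output: a confidence interval for $\gamma_j$.

1. **Interpolate.** For $q\le N$, let $b_q$ be the minimum-norm solution of $R_{l,J}\,b=R_{lj}$, $l\le q$. Let $\Pi_q$ be the orthogonal projection onto $\{b:R_{l,J}\,b=0,\ l\le q\}$.

2. **Estimate.** Set $\hat\gamma_j=y_j-b_N^Ty_J$.

3. **Bound the standard error.** Let $L=\lceil\log(6/\alpha_0)\rceil$, $k_i=18i^2L$ and $\mathcal I=\{i\ge1:k_i\le N/10\}$. Define
$$S_i=\frac{\|b_N-b_{N-k_i}\|}{\sqrt{k_i}\,\bigl(1-\frac1{2\sqrt i}\bigr)},\qquad V_j(x)=\min_{i\in\mathcal I}\,S_i\Bigl(\|\Pi_Nx\|+16\sqrt{k_i/N}\,\|\Pi_{N_0}x\|\Bigr).$$

4. **Report** $\hat\gamma_j\pm zV_j(y_J)$, where $z=z_{(\alpha-\alpha_0)/2}$. If $\mathcal I$ is empty, report $\mathbb R$.

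---

**Remarks.** The estimator $\hat\gamma_j$ is GLS with $B$ replaced by $X_JX_J^T$. The product $S_i\|\Pi_Ny_J\|$ estimates its standard error from the last $k_i$ interpolation steps. The other term in $V_j$ is a safety margin. It dominates when fitting the second half of the residual rows appears to have removed almost all the remaining noise.

### 2.2 Model selection method

Now suppose only that $\gamma$ has at most $s$ nonzero entries, where $1\le s<m/2$ is given and $m>n$. As in the model selection centering of HFSZ, we remove the largest estimated effects first. We then account for the errors made in that step.

---

**Algorithm 2: Simultaneous intervals without control genes**

Input: $X$, the bound $s$, and a level $\alpha$.

Output: confidence intervals for $\gamma_1,\dots,\gamma_m$.

1. **Center.** Let $\tilde\gamma$ keep the $s$ entries of $y$ that are largest in absolute value and be zero elsewhere. Set $\tilde y=y-\tilde\gamma$.

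2. **Fit each gene.** For gene $j$, compute $b_N,S_i,V_j,z$ as in Algorithm 1, with $J$ equal to all other genes and with levels $\alpha/m$ and $\alpha_0=\alpha/m^2$. Set
$$\hat\gamma_j=y_j-b_N^T\tilde y_J,\qquad h_j=zV_j(\tilde y_J),$$
$$\omega_j=\max_{|U|\le2s}\|(b_N)_U\|_1+7z\sqrt{2s}\,\max_{i\in\mathcal I}S_i .$$

3. **Bound the centering error.** Put $\omega=\max_j\omega_j$ and
$$\bar\Delta=(1-\omega)^{-1}\max_j\bigl(|\hat\gamma_j-\tilde\gamma_j|+h_j\bigr).$$

4. **Report** $\hat\gamma_j\pm(h_j+\omega\bar\Delta)$ for each $j$. If $\mathcal I$ is empty or $\omega\ge1$, report $\mathbb R$.

---

## 3 Theoretical results

### 3.1 Coverage and length for Algorithm 1

**Theorem 1.** *In model (1), suppose $\gamma_J=0$. Conditionally on $R$, the error $\hat\gamma_j-\gamma_j$ is $N(0,v_j^2)$ for some $v_j=v_j(R,A,B)$. For all positive definite $A$ and $B$,*
$$P\{v_j\le V_j(y_J)\}\ge1-\alpha_0 .$$
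*Consequently the interval of Algorithm 1 has coverage at least $1-\alpha$.*

The length depends on a reduced version of $\rho(B)$. Let $\sigma_0^2$ be the minimum of $(u-h)^TB(u-h)$ over $h$ in the span of the first $N_0$ columns of $H$. Put $\rho_0=\sigma_0/\sigma$, so that $1\le\rho_0\le\rho(B)$.

**Theorem 2.** *Suppose $\gamma_J=0$, and let*
$$\zeta=\sqrt{N\|A_J\|/\operatorname{tr}A_J},\qquad \eta=\rho_0\sqrt{L/N}.$$
*If $\zeta\le c$ and $N\ge180L$, then with probability at least $1-\alpha_0$,*
$$\Bigl|\frac{v_j}{\sigma\sqrt{a_{jj}}}-1\Bigr|\le C\zeta,\qquad \frac{V_j(y_J)}{\sigma\sqrt{a_{jj}}}\le1+C\bigl(\zeta+\eta^{1/3}+\eta\bigr).$$

**Proposition 3.** *Let $N\ge180$ and $B=B_0+FF^T$, where $B_0$ is positive definite and $\operatorname{rank}F\le N/4$. If the basis $H$ is drawn uniformly at random, then $\rho_0^2\le C\|B_0\|\|B_0^{-1}\|$ with probability at least $1-2e^{-cN}$.*

**Remarks.** Under the bounded eigenvalue condition of HFSZ, $\rho(B)$ is bounded and $\zeta^2\asymp n/|J|$. For fixed $\alpha$ and $\alpha_0\to0$ slowly, the interval is then asymptotically as short as the oracle interval whenever $n\to\infty$ and $|J|/n\to\infty$. Neither inverse covariance has to be sparse. By Proposition 3, the same holds after adding up to $N/4$ batch effects of any strength. If these conditions fail, the interval may widen, but it keeps its coverage.

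### 3.2 The largest attainable gain

Consider testing $\gamma_1=0$ when $\gamma_2=\dots=\gamma_m=0$. A possibly randomized test $\phi$ is *honest at level $\alpha$* if $E\phi\le\alpha$ for all $A$, $B$ and $\beta$ with $\gamma=0$. For a given $\rho\ge1$, say that $\phi$ *detects* $\theta$ if
$$E\phi\ge\tfrac12\quad\text{whenever}\quad A=I,\quad \rho(B)\le\rho,\quad |\gamma_1|\ge\theta\,\sigma(B).$$
Thus power is required only in the favorable case of independent genes. Let $\theta^*=\theta^*(n,m,\rho,\alpha)$ be the infimum of the values detected by honest tests.

An oracle who knows $A$ and $B$ has the boundary $\theta_\alpha>0$ defined by
$$\Phi(\theta_\alpha-z_{\alpha/2})+\Phi(-\theta_\alpha-z_{\alpha/2})=\tfrac12 .$$
The Neyman–Pearson lemma, applied to the equal mixture of the two signs, gives $\theta^*\ge\theta_\alpha$. Write $\ell=\log(1/\alpha)$. For $\alpha\le0.1$ we have $\theta_\alpha\asymp\sqrt\ell$.

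**Theorem 4.** *Let $\alpha\le0.1$ and $\rho\ge1$.*

**(I)** *If $\ell\le cn$ and $m\ge Cn$, then*
$$c\sqrt\ell\,\bigl(1+\rho\sqrt{\ell/n}\bigr)\le\theta^*\le C\sqrt\ell\,\bigl(1+\rho\sqrt{\ell/n}\bigr).$$
*The lower bound holds for every $m$ and every $\ell\le N$, even if the level is required only under $B=I$.*

**(II)** *Let $n\to\infty$ and $m/n\to\infty$, with $\alpha$ and $\rho$ allowed to vary. Then*
$$\theta^*/\theta_\alpha\to1\quad\text{if and only if}\quad \rho^2\log(1/\alpha)/n\to0 .$$

*Algorithm 1 attains the upper bounds in both parts.*

**Remarks.** At standard deviation ratio $\rho$, the OLS test with known variance has boundary $\rho\theta_\alpha$. The improvement over it that an honest test can guarantee is therefore
$$\rho\theta_\alpha/\theta^*\asymp\min\bigl\{\rho,\ \sqrt{n/\log(1/\alpha)}\bigr\}.$$
The lower bound does not involve $m$. With independent genes and $m\to\infty$, the design effect and the GLS weights can be estimated to any accuracy, yet the barrier remains. What cannot be established from the data is that the genes are independent enough.

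Letting $\rho\to\infty$ in part (I) gives a warning about plug-in tests. Let $n\ge5$, and suppose that under $A=I$ a test has power at least $1/2$ beyond a fixed number of GLS standard errors, for every $B$. Then its type I error exceeds $0.1$ in some model with independent samples, where the ordinary $t$ test is exact.

### 3.3 Coverage and length for Algorithm 2

**Theorem 5.** *In model (1), suppose $\gamma$ has at most $s$ nonzero entries.*

**(I)** *For all positive definite $A$ and $B$, the intervals of Algorithm 2 cover $\gamma_1,\dots,\gamma_m$ simultaneously with probability at least $1-\alpha$.*

**(II)** *Fix $\alpha$, let the eigenvalues of $A$ be bounded away from $0$ and $\infty$, and write $\rho=\rho(B)$. Suppose*
$$\rho_0^2\log m=o(n),\qquad \rho\bigl(n\sqrt s+s\sqrt{n\log m}\bigr)+\rho^2s\log m=o(m).$$
*Then, with probability tending to one, the $j$th half-width is at most $(1+o(1))\,\sigma\sqrt{2a_{jj}\log m}$, uniformly in $j$.*

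**Remarks.** This matches the Bonferroni intervals of an oracle who knows $A$ and $B$. No condition is placed on the sizes of the nonzero effects. For the mean differences, Theorem 4 of HFSZ gives an error bound with an unspecified constant under sparsity of $A^{-1}$ and $B^{-1}$. For Gaussian data with many genes, Theorem 5 gives the oracle constant and drops both sparsity conditions. Its error bounds are also computable and remain valid for every $A$ and $B$.

## 4 Conclusion

When most genes are null, separability alone is enough for valid inference on a mean difference from one Gaussian matrix. Conditions on the two covariance matrices are needed only for precision. The standard deviation ratio determines when this unconditional validity is asymptotically free.

The results have limits. The proofs use normality, whereas the rates of HFSZ cover subgaussian noise. Oracle length requires many more genes than samples. Our constants are conservative: Algorithm 1 returns a bounded interval only when $N\ge180L$, which means about a thousand samples at conventional levels. It therefore says nothing about the twenty-subject study analyzed by HFSZ, and we report no numerical experiments. Finally, Theorem 4 concerns one gene at a given level. We do not claim that the conditions of Theorem 5(II) are necessary.

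---

# Supplement

## Outline

Section A collects preliminary results. Section B proves Theorem 1, and Section C proves Theorem 2 and Proposition 3. Sections D and E prove Theorems 4 and 5.

## A Preliminary results

### A.1 Gaussian inequalities

For $t>0$, each displayed inequality below holds with probability at least $1-e^{-t}$. Fact (G1) follows from Laurent and Massart (2000, Lemma 1). Facts (G2) and (G3) are the inequalities of Gordon (1985, 1988) combined with Gaussian concentration.

**(G1)** If $g\sim N(0,K)$, then
$$\|g\|^2\ge\operatorname{tr}K-2\sqrt{t\|K\|\operatorname{tr}K}.$$
On this event $\|g\|\ge\sqrt{\operatorname{tr}K}-2\sqrt{t\|K\|}$.

**(G2)** If $Y$ has $k$ independent $N(0,K)$ rows, then
$$\|Y\|\le\sqrt{\operatorname{tr}K}+\|K\|^{1/2}(\sqrt k+\sqrt{2t}),$$
$$\min_{\|a\|=1}\|Y^Ta\|\ge\sqrt{\operatorname{tr}K-\|K\|}-\|K\|^{1/2}(\sqrt k+\sqrt{2t}).$$

**(G3)** If $Z$ is a standard Gaussian matrix with $q$ rows, $\mathcal V$ is a closed set of unit vectors, and $g$ is standard normal, then
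$$\min_{v\in\mathcal V}\|Zv\|\ge\sqrt{q-1}-E\max_{v\in\mathcal V}g^Tv-\sqrt{2t}.$$

**Lemma S1.** *Let $K$ be positive definite of dimension at least $q$, where $q\ge72t$ and $t\ge1$. Let $Y$ have $q$ independent $N(0,K)$ rows, and let $g\sim N(0,K)$ depend on $Y$ in any way. With probability at least $1-2e^{-t}$,*
$$x^TKx\le9\|g\|^2/q\quad\text{for all unit vectors }x\text{ with }Yx=0 .$$

*Proof.* Choose $\kappa>0$ so that $M=K(K+\kappa I)^{-1}$ has trace $q/4$. Let $\mathcal V$ be the set of unit vectors with $\kappa v^TK^{-1}v\le1$. On $\mathcal V$ we have $v^TM^{-1}v\le2$. By Cauchy–Schwarz, the expectation in (G3) is at most $\sqrt{2\operatorname{tr}M}=\sqrt{q/2}$.

Write $Y=ZK^{1/2}$. Since $\sqrt{q-1}-\sqrt{q/2}-\sqrt q/6>0$, fact (G3) shows that the kernel of $Z$ misses $\mathcal V$ with probability at least $1-e^{-t}$. A unit vector $x$ with $Yx=0$ and $x^TKx>\kappa$ would put $K^{1/2}x/\|K^{1/2}x\|$ in both sets. Hence $x^TKx\le\kappa$ on this event.

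Next, $K\succeq\kappa M$ and $\|M\|\le1$. Applying (G1) to $M^{1/2}K^{-1/2}g$ gives
$$\|g\|^2\ge\kappa\,(q/4-\sqrt{qt})\ge\kappa q/9$$
with probability at least $1-e^{-t}$. A union bound finishes the proof. ∎

### A.2 Reduction to independent rows

Let $T$ be the lower triangular Cholesky factor of $[H\ u]^TB[H\ u]$. The rows of $R$, followed by $(y-\gamma)^T$, form the matrix $TG$, where $G$ has $N+1$ independent $N(0,A)$ rows.

The sum $\sum_{l>q}T_{N+1,l}^2$ is the minimum of $(u-h)^TB(u-h)$ over the span of the first $q$ columns of $H$. It equals $\sigma_0^2$ for $q=N_0$. By the Gauss–Markov theorem it equals $\sigma^2$ for $q=N$.

Write $x_l=G_{lj}$ and $Y_l=G_{l,J}^T$, and let $\mathcal F_q$ be generated by the first $q$ rows of $G$. The first $q$ rows of $R$ are an invertible linear transformation of those of $G$. Hence $b_q$ and $\Pi_q$ are unchanged when $R$ is replaced by $G$. When $\gamma_J=0$, it follows that
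$$\hat\gamma_j-\gamma_j=\sigma\,(x_{N+1}-b_N^TY_{N+1}),\qquad \Pi_Ny_J=\sigma\,\Pi_NY_{N+1},\qquad \Pi_{N_0}y_J=\sum_{l>N_0}T_{N+1,l}\Pi_{N_0}Y_l.\tag{S1}$$

For deterministic $b$, let $p(b)$ be the standard deviation of $x_1-b^TY_1$. Then $p(0)=\sqrt{a_{jj}}$, and the triangle inequality gives
$$|p(b)-p(b')|\le\|A_J^{1/2}(b-b')\|.\tag{S2}$$
By (S1), $\hat\gamma_j-\gamma_j$ is $N(0,v_j^2)$ given $R$, with $v_j=\sigma p(b_N)$.

Put $K_q=\Pi_qA_J\Pi_q$. For $k<N$, let $x'$ have entries $x_l-b_{N-k}^TY_l$ and let $Y'$ have rows $(\Pi_{N-k}Y_l)^T$, for $N-k<l\le N$. Given $\mathcal F_{N-k}$, we have $x'\sim N(0,p(b_{N-k})^2I_k)$, and the rows of $Y'$ are independent $N(0,K_{N-k})$. We never need $x'$ and $Y'$ to be independent.

The solutions of the first $N-k$ interpolation equations are $b_{N-k}+d$, with $d$ in the range of $\Pi_{N-k}$. That range is orthogonal to $b_{N-k}$. Therefore
$$d=b_N-b_{N-k}\ \text{ is the minimum-norm solution of }\ Y'd=x',\quad\text{and }\ \Pi_{N-k}d=d.\tag{S3}$$

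## B Proof of Theorem 1

Fix $i\in\mathcal I$. Put $k=k_i$, $t=iL$ and $\lambda=\|K_{N-k}\|$, and note that $k\ge18t$.

*Step 1: an observable bound on $\lambda$.* Let $q=N-k-N_0$, so that $q\ge2N/5\ge4k\ge72t$. Condition on $\mathcal F_{N_0}$ and work in the range of $\Pi_{N_0}$, where $K_{N_0}$ is positive definite. The vectors $\Pi_{N_0}Y_l$ with $N_0<l\le N-k$ are independent $N(0,K_{N_0})$, and their orthogonal complement is the range of $\Pi_{N-k}$. By (S1), $\Pi_{N_0}y_J/\sigma_0$ is also $N(0,K_{N_0})$. Since $\sigma\le\sigma_0$, Lemma S1 gives
$$\sigma\sqrt\lambda\le3\|\Pi_{N_0}y_J\|/\sqrt q\tag{S4}$$
with probability at least $1-2e^{-t}$.

*Step 2: the last $k$ rows.* Apply (G1) and (G2) given $\mathcal F_{N-k}$, and apply (G1) given $\mathcal F_N$ using $\|K_N\|\le\lambda$. With probability at least $1-3e^{-t}$,
$$\|x'\|\ge p(b_{N-k})(\sqrt k-2\sqrt t),\qquad \|Y'\|\le\sqrt{\operatorname{tr}K_{N-k}}+\sqrt\lambda(\sqrt k+\sqrt{2t}),$$
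$$\sqrt{\operatorname{tr}K_N}\le\|\Pi_Ny_J\|/\sigma+2\sqrt{t\lambda}.$$
The projection $\Pi_{N-k}-\Pi_N$ has rank $k$, and its range lies in that of $\Pi_{N-k}$. Thus $\operatorname{tr}K_{N-k}\le\operatorname{tr}K_N+k\lambda$. By (S3), $\|x'\|\le\|Y'\|\|d\|$. Combining these bounds,
$$p(b_{N-k})\le\frac{\|d\|}{\sqrt k-2\sqrt t}\Bigl\{\frac{\|\Pi_Ny_J\|}{\sigma}+\sqrt\lambda\,\bigl(2\sqrt k+2\sqrt t+\sqrt{2t}\bigr)\Bigr\}.$$

*Step 3: conclusion.* By (S2) and (S3), $p(b_N)\le p(b_{N-k})+\sqrt\lambda\|d\|$. Hence
$$v_j\le\frac{\|d\|}{\sqrt k-2\sqrt t}\Bigl\{\|\Pi_Ny_J\|+\sigma\sqrt\lambda\,\bigl(3\sqrt k+\sqrt{2t}\bigr)\Bigr\}.$$
The leading factor is at most $S_i$, because $2\sqrt{t/k}=2/\sqrt{18i}\le1/(2\sqrt i)$. Since $\sqrt{2t}\le\sqrt k/3$, (S4) bounds the second term in braces by
$$10\sqrt{k/q}\,\|\Pi_{N_0}y_J\|\le16\sqrt{k/N}\,\|\Pi_{N_0}y_J\|.$$
Over all $i$, the failure probability is at most $5\sum_{i\ge1}e^{-iL}\le\alpha_0$. This proves the bound on $v_j$. Coverage follows because $P(|\hat\gamma_j-\gamma_j|>zv_j)=\alpha-\alpha_0$. ∎

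## C Proofs of Theorem 2 and Proposition 3

### C.1 Proof of Theorem 2

Let $\mu=\operatorname{tr}A_J$. By (G2), the following statements hold together, except on an event of probability at most $3e^{-N}+\sum_ie^{-iL}\le\alpha_0$:

- The matrix with rows $Y_1^T,\dots,Y_{N+1}^T$ has all its singular values between $\sqrt\mu(1-C\zeta)$ and $\sqrt\mu(1+C\zeta)$.
- $\|(x_1,\dots,x_N)\|\le3\sqrt{a_{jj}N}$.
- For every $i\in\mathcal I$ and $k=k_i$, we have $\|x'\|\le p(b_{N-k})\sqrt k\,(1+\frac1{3\sqrt i})$.

The first two give $\|b_q\|\le6\sqrt{a_{jj}N/\mu}$ for all $q\le N$. By (S2), $|p(b_q)/\sqrt{a_{jj}}-1|\le6\zeta$. Taking $q=N$ proves the claim about $v_j$.

The matrix $Y'Y'^T$ is a Schur complement in the Gram matrix of $Y_1,\dots,Y_N$. Its smallest eigenvalue is therefore at least $\mu(1-C\zeta)^2$. By (S3) and the third statement,
$$S_i\le\sqrt{a_{jj}/\mu}\,(1+C\zeta)(1+2/\sqrt i)\quad\text{for all }i\in\mathcal I.\tag{S5}$$
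By (S1) and the first statement, $\|\Pi_Ny_J\|\le\sigma\sqrt\mu(1+C\zeta)$ and $\|\Pi_{N_0}y_J\|\le\sigma_0\sqrt\mu(1+C\zeta)$. Thus
$$\frac{V_j(y_J)}{\sigma\sqrt{a_{jj}}}\le(1+C\zeta)\min_{i\in\mathcal I}\,(1+2/\sqrt i)(1+68\,i\eta).$$
If $720\eta^{2/3}\le1$, take $i=\lceil\eta^{-2/3}\rceil$. It belongs to $\mathcal I$ because $180i^2L/N\le180i^2\eta^2\le1$, and it bounds the minimum by $1+C\eta^{1/3}$. Otherwise $i=1$ bounds the minimum by $C\eta$. ∎

### C.2 Proof of Proposition 3

Let $\mathcal H$ be the range of $H$. Write $w=u-h$ with $h\in\mathcal H$. Since $u\perp\mathcal H$,
$$\|h\|^2\le\|w\|^2\le\sigma^2\|B_0^{-1}\|.$$
The span of the first $N_0$ columns of $H$ has the law of the range of a standard Gaussian map $\Gamma:\mathbb R^{N_0}\to\mathcal H$. Let $P$ project orthogonally onto the range of $HH^TF$, which has dimension at most $N/4$. By (G2), with probability at least $1-2e^{-cN}$, the map $P\Gamma$ is onto that range, $\|(P\Gamma)^\dagger\|\le C/\sqrt N$, and $\|\Gamma\|\le C\sqrt N$.

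The vector $h'=\Gamma(P\Gamma)^\dagger Ph$ then satisfies $\|h'\|\le C\|h\|$ and $F^T(h-h')=0$. As $Bw$ is orthogonal to $\mathcal H$,
$$\sigma_0^2\le(u-h')^TB(u-h')=\sigma^2+(h-h')^TB_0(h-h')\le C\sigma^2\|B_0\|\|B_0^{-1}\|.\qquad∎$$

## D Proof of Theorem 4

### D.1 Upper bounds

Take $J=\{2,\dots,m\}$ and reject when the interval of Algorithm 1 excludes zero. This test is honest by Theorem 1. Under $A=I$ we have $\zeta^2=N/(m-1)$.

For part (I), take $\alpha_0=\alpha/2$. With probability at least $1-\alpha-\alpha_0>1/2$, the interval covers $\gamma_1$ and has length at most $C\sigma\sqrt\ell(1+\rho\sqrt{\ell/n})$. Any larger effect is then detected.

For part (II), suppose $\rho^2\ell/n\to0$. Let $\alpha_0/\alpha\to0$ so slowly that $\rho^2L/n\to0$. Then $z/z_{\alpha/2}\to1$. By Theorem 2, uniformly over the alternatives, $v_1/\sigma=1+o(1)$ and $V_1(y_J)/\sigma\le1+o(1)$ with probability tending to one. For fixed $\epsilon>0$, the power at $|\gamma_1|\ge(1+\epsilon)\theta_\alpha\sigma$ is therefore at least
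$$P\bigl\{|g+(1+\epsilon/2)\theta_\alpha|>(1+o(1))z_{\alpha/2}\bigr\}-o(1),\qquad g\sim N(0,1).$$
Along a subsequence with $\alpha\to0$, this tends to one. Along a subsequence where $\alpha$ has a positive limit, it tends to a number above $1/2$. Hence $\theta^*/\theta_\alpha\to1$.

### D.2 Independent samples that look dependent

**Lemma S2.** *Let $F$ be an $n\times k$ standard Gaussian matrix, $k\ge0$, and let $W=FF^T+\tau I$ with $\tau>0$. Given $W$, let the columns of $X$ be independent, with $X_1\sim N(0,W+\kappa I)$ for some $\kappa\ge0$ and $X_j\sim N(0,W)$ for $j\ge2$. If $\phi$ has level $\alpha$ under $B=I$ for every $A$, then $E\phi(X)\le\alpha$.*

*Proof.* Write $X=F\Gamma+\sqrt\tau\,Z+\sqrt\kappa\,\xi e_1^T$, where $\Gamma,Z,\xi$ are independent standard Gaussian arrays and $e_1$ is the first coordinate vector. Given $\Gamma$ instead of $F$, the rows of $X$ are independent and centered, with covariance $\Gamma^T\Gamma+\tau I+\kappa e_1e_1^T$. ∎

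In the rest of Section D, $w$ and $\sigma$ are computed with $B=W$. Put $F_1=H^TF$ and $f=F^Tu/\|u\|$, which are independent standard Gaussian arrays. Minimizing $(u-Hb)^TW(u-Hb)$ over $b$ gives
$$\begin{aligned}
w&=u-\|u\|\,H(F_1F_1^T+\tau I)^{-1}F_1f,\\
u^TWu&=\|u\|^2(\tau+\|f\|^2),\\
\sigma^2&=\|u\|^2\bigl\{\tau+\|f\|^2-f^TF_1^T(F_1F_1^T+\tau I)^{-1}F_1f\bigr\}.
\end{aligned}\tag{S6}$$
We also use Hotelling's identity. If $k\ge N$ and $g\sim N(0,I_N)$ is independent of $F_1$, then $g^T(F_1F_1^T)^{-1}g$ is distributed as a ratio $\chi^2_N/\chi^2_{k-N+1}$ of independent variables.

### D.3 Lower bound in part (I)

Suppose $\phi$ has level $\alpha$ under $B=I$ and detects $\theta$. Taking $B=I$ in the alternative shows that $\theta\ge\theta_\alpha\ge c\sqrt\ell$. Define $a>0$ by $\Phi(-a)=\sqrt\alpha$, so that $c\ell\le a^2\le\ell\le N$. It remains to prove $\theta\ge c\rho a^2/\sqrt N$.

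We use Lemma S2 with $k=N$. Condition also on $\xi$, so that $X_1\sim N(\sqrt\kappa\,\xi,W)$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $F_1^TF_1$, and let $f_i$ be the coordinates of $f$ in its eigenbasis. The $f_i$ are independent standard normals, independent of $F_1$.

There is an absolute constant $C_1\ge1$ such that, for every $\tau>0$, each of the following events has probability at least $0.9$:
$$C_1^{-1}\le N\lambda_1\le C_1,\qquad \sum_{i\ge2}f_i^2\le C_1N,$$
$$\xi^TH(F_1F_1^T)^{-1}H^T\xi\le C_1N,\qquad |w^T\xi|\ge\|w\|/C_1 .$$
The first holds because $N\lambda_1$ is almost surely positive and converges in law to a distribution on $(0,\infty)$ (Edelman, 1988). The second follows from Markov's inequality and the third from Hotelling's identity. For the fourth, $w^T\xi/\|w\|$ is standard normal and independent of $F$.

Each of the four events is independent of $f_1$. Let $\mathcal E$ be their intersection with $\{|f_1|\ge a\}$. Then
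$$P(\mathcal E)\ge0.6\cdot2\Phi(-a)=1.2\sqrt\alpha .$$

If $\rho^2a^2<8C_1^3N$, the desired bound already follows from $\theta\ge c\sqrt\ell$. Otherwise $\rho^2\ge8$, and we set
$$\tau=\frac{8C_1^2}{a^2\rho^2},\qquad \kappa=\frac{a^2}{C_1N}.$$
On $\mathcal E$ we then have $\tau\le1/(C_1N)\le\lambda_1$. By (S6),
$$\frac{\sigma^2}{\|u\|^2}=\tau\Bigl(1+\sum_i\frac{f_i^2}{\lambda_i+\tau}\Bigr),\qquad \frac{\|w\|^2}{\|u\|^2}=1+\sum_i\frac{\lambda_if_i^2}{(\lambda_i+\tau)^2}\ge\frac{\sigma^2}{2\tau\|u\|^2}.$$
Three facts follow on $\mathcal E$.

First, $W$ belongs to the alternative class:
$$\rho(W)^2\le1+\frac{2\lambda_1\|f\|^2}{\tau f_1^2}\le1+\frac{2C_1}{N\tau}\Bigl(1+\frac{C_1N}{a^2}\Bigr)\le1+\frac{\rho^2}2\le\rho^2 .$$

Second, let $D\beta_\xi$ be the GLS fit to $\sqrt\kappa\,\xi$ under $W$. Its mean difference is $\sqrt\kappa\,w^T\xi$, and
$$\frac{\sqrt\kappa\,|w^T\xi|}{\sigma}\ge\frac1{C_1}\sqrt{\frac{\kappa}{2\tau}}=\frac{\rho a^2}{4C_1^{5/2}\sqrt N}=:\theta_1 .$$

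Third, the squared Mahalanobis distance between $\sqrt\kappa\,\xi$ and $D\beta_\xi$ is the GLS residual sum of squares,
$$\kappa\,\xi^TH(H^TWH)^{-1}H^T\xi\le\kappa C_1N=a^2 .$$

Suppose $\theta\le\theta_1$. By the first two facts, on $\mathcal E$ the test would reject with probability at least $1/2$ if $X_1$ had mean $D\beta_\xi$. By the third fact and the Neyman–Pearson lemma, it rejects with probability at least $\Phi(-a)=\sqrt\alpha$ under the actual mean $\sqrt\kappa\,\xi$. Thus $E\phi\ge1.2\alpha$, contradicting Lemma S2. Hence $\theta>\theta_1$. ∎

### D.4 Necessity in part (II)

Suppose that, along a subsequence, $\rho^2\ell\ge c_0n$ for some $c_0>0$, while honest tests $\phi$ detect values $\theta$ with $\theta/\theta_\alpha\to1$. We derive a contradiction.

*Step 1: choice of $W$.* Let $e=W^{1/2}w/\sigma$, a unit vector. We claim that there are an absolute constant $C_2\ge1$, an integer $r=O(\ell)$, a matrix $W$ as in Lemma S2 and a deterministic $\nu>0$ with the following property. For $Q=\nu W^{-1}$, with probability at least $1/2$,
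$$\rho(W)\le\rho,\qquad e^TQe\ge1/C_2,\qquad \|Q\|\le C_2,\qquad \|Q\|_F^2\le C_2r.\tag{S7}$$

First take $4\le r\le n$, $k=n+r$, $\nu=r^2/n$ and $\tau=0$. By (S6) and Hotelling's identity,
$$\frac{u^TWu}{\|u\|^2}\sim\chi^2_{n+r},\qquad \frac{\sigma^2}{\|u\|^2}\sim\chi^2_{r+2},\qquad \frac{\|w\|^2}{\|u\|^2}-1\sim\frac{\chi^2_N}{\chi^2_{r+3}} .$$
Also $e^TW^{-1}e=\|w\|^2/\sigma^2$. Two further standard facts are
$$E\|W^{-1}\|^{1/2}\le\frac{3\sqrt{n+r}}r,\qquad E\|W^{-1}\|_F^2=\frac{n(n+r-1)}{r(r-1)(r-3)};$$
see Halko et al. (2011, Proposition 10.2) and von Rosen (1988). For large enough $C_2$, each of
$$\rho(W)^2<C_2n/r,\qquad e^TQe>1/C_2,\qquad \|Q\|<C_2,\qquad \|Q\|_F^2<C_2r$$
therefore has probability at least $0.9$. By continuity, all four hold with probability at least $1/2$ for some small $\tau>0$.

If $\rho^2\ge C_2$, choose $r=\max\{4,\lceil C_2n/\rho^2\rceil\}$. If $\rho^2<C_2$, choose instead $W=Q=I$ and $r=n$. In both cases $r=O(\ell)$, which proves the claim.

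*Step 2: reduction to one Gaussian vector.* Define
$$\psi_W(x)=E\bigl[\phi(W^{1/2}x,X_2,\dots,X_m)\mid W\bigr],$$
where $X_2,\dots,X_m$ are independent $N(0,W)$ given $W$. It has three properties.

- (a) Its mean under $N(0,I)$ is at most $\alpha$, by honesty at $A=I$ and $B=W$.
- (b) On (S7), its mean under each of $N(\pm\theta e,I)$ is at least $1/2$. Indeed, $\theta W^{1/2}e=\theta D(D^TW^{-1}D)^{-1}\delta/\sigma$ has mean difference $\theta\sigma$.
- (c) For each $h>0$, its mean under $P_h=N(0,I+hQ)$, averaged over $W$, is at most $\alpha$. This is Lemma S2 with $\kappa=h\nu$.

Passing to a further subsequence, we may assume that $\alpha$ converges. All estimates below are uniform over $W$ satisfying (S7).

*Step 3: the case $\alpha\to0$.* Here $\theta^2=(2+o(1))\ell$. Take $h\le1/C_2$ and put $\Lambda=I+hQ$, so that $\Lambda^{-1}\preceq I-hQ/2$. At $x=\theta e+g$ with $g\sim N(0,I)$, the log likelihood ratio of $N(\theta e,I)$ to $P_h$ is
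$$\tfrac12\log\det\Lambda+\tfrac12\theta^2e^T\Lambda^{-1}e+\theta e^T\Lambda^{-1}g-\tfrac12g^T(I-\Lambda^{-1})g .$$
Its variance is at most $\theta^2+h^2C_2r/2=O(\ell)$. Since $\log(1+x)-x/(1+x)\le x^2/2$ for $x\ge0$, its mean is at most
$$\frac{\theta^2}2\Bigl(1-\frac h{2C_2}\Bigr)+\frac{h^2C_2r}4 .$$
Because $r=O(\ell)$, a small fixed $h$ makes this eventually at most $(1-2c')\ell$, for some $c'>0$.

By Chebyshev's inequality, the likelihood ratio is at most $\alpha^{-(1-c')}$ with probability $1-o(1)$ under $N(\theta e,I)$. By (b), $\int\psi_W\,dP_h\ge\alpha^{1-c'}(1/2-o(1))$. Then (c) gives $\alpha\ge\alpha^{1-c'}(1/4-o(1))$, which is impossible.

*Step 4: the case of a positive limit.* Let $\psi^0=1\{|e^Tx|>z_{\alpha/2}\}$. The equal mixture of $N(\pm\theta e,I)$ has density
$$M(x)=\exp(-\theta^2/2)\cosh(\theta e^Tx)$$
with respect to $P_0=N(0,I)$. Let $M_0$ be its value at $e^Tx=z_{\alpha/2}$. The test $\psi^0$ has size $\alpha$ and power $1/2+o(1)$. By (a) and (b),
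$$\int|\psi^0-\psi_W|\,|M-M_0|\,dP_0=\int(\psi^0-\psi_W)(M-M_0)\,dP_0\le o(1).$$
Under $P_0$, the variable $M-M_0$ has a limiting law with no atom at zero. Hence $\int|\psi^0-\psi_W|\,dP_0\to0$.

Fix $h$ so large that $\int\psi^0\,dP_h\ge1/2$. This is possible because $e^Tx$ has variance at least $1+h/C_2$ under $P_h$. In the present case $r$ is bounded, so
$$\mathrm{KL}(P_h\|P_0)\le h^2\|Q\|_F^2/4=O(1).$$
For every $t>0$, the variational inequality for relative entropy gives
$$t\int|\psi^0-\psi_W|\,dP_h\le\mathrm{KL}(P_h\|P_0)+\log\Bigl(1+\exp(t)\int|\psi^0-\psi_W|\,dP_0\Bigr).$$
Letting $n\to\infty$ and then $t\to\infty$ shows that $\int\psi_W\,dP_h\ge1/2-o(1)$. Now (c) gives $\alpha\ge1/4-o(1)$, contradicting $\alpha\le0.1$. ∎

## E Proof of Theorem 5

Put $\varepsilon=y-\gamma$ and $\Delta=\tilde\gamma-\gamma$. Then $\tilde y=\varepsilon-\Delta$, and $\Delta$ has at most $2s$ nonzero entries. The matrix $X-D\beta$ has the same residuals $R$ as $X$, and its OLS estimate is $\varepsilon$. We apply Theorems 1 and 2 to this matrix, for each gene in turn.

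### E.1 Part (I)

By Theorem 1 and a union bound, with probability at least $1-\alpha$,
$$|\varepsilon_j-b_N^T\varepsilon_J|\le zV_j(\varepsilon_J)\quad\text{for all }j .$$
The function $V_j$ is Lipschitz with constant at most $(1+16/\sqrt{10})\max_iS_i\le7\max_iS_i$. Also
$$\hat\gamma_j-\gamma_j=(\varepsilon_j-b_N^T\varepsilon_J)+b_N^T\Delta_J.\tag{S8}$$
Since $\|\Delta\|\le\sqrt{2s}\,\|\Delta\|_\infty$, the definition of $\omega$ yields
$$|\hat\gamma_j-\gamma_j|\le h_j+\omega\|\Delta\|_\infty\quad\text{for all }j.\tag{S9}$$
It follows that $|\Delta_j|\le|\tilde\gamma_j-\hat\gamma_j|+h_j+\omega\|\Delta\|_\infty$. If $\omega<1$, maximizing over $j$ gives $\|\Delta\|_\infty\le\bar\Delta$. Substituting this into (S9) proves simultaneous coverage. ∎

### E.2 Part (II)

Here constants may depend on $\alpha$ and on the eigenvalue bounds for $A$. The assumptions give $\zeta\to0$ and $\eta\to0$ uniformly in $j$, and $z=(1+o(1))\sqrt{2\log m}$. Since $m\alpha_0\to0$, the events in Sections B and C.1 hold for all genes with probability tending to one. On them,
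$$v_j\le V_j(\varepsilon_J)\le(1+o(1))\,\sigma\sqrt{a_{jj}},\qquad \max_iS_i\le C/\sqrt m,$$
where the last bound is (S5).

Let $G_U$ denote the first $N$ rows of $G$, restricted to the columns in $U$. The same events give $\|(G_JG_J^T)^{-1}G_{\{j\}}\|\le C\sqrt n/m$. By (G2), Gaussian tail bounds and union bounds, with probability tending to one we also have
$$\max_{|U|\le2s}\|G_U\|\le C\bigl(\sqrt n+\sqrt{s\log m}\bigr),\qquad \|\varepsilon\|_\infty\le C\rho\sigma\sqrt{\log m},$$
and $|\varepsilon_j-b_N^T\varepsilon_J|\le2v_j\sqrt{\log m}$ for all $j$.

Since $(b_N)_U=G_U^T(G_JG_J^T)^{-1}G_{\{j\}}$, these bounds imply
$$\omega\le C\,\frac{n\sqrt s+s\sqrt{n\log m}}{m}+C\sqrt{\frac{s\log m}{m}} .$$
Hence $\rho\omega\to0$.

Next we show that $\|\Delta\|_\infty\le2\|\varepsilon\|_\infty$. A selected gene has $\Delta_j=\varepsilon_j$, and an unselected null gene has $\Delta_j=0$. If a non-null gene $j$ is not selected, then some null gene is selected. In that case $|y_j|\le\|\varepsilon\|_\infty$, so $|\Delta_j|=|\gamma_j|\le2\|\varepsilon\|_\infty$.

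The Lipschitz bound and (S8) give
$$h_j\le zV_j(\varepsilon_J)+\omega\|\Delta\|_\infty,\qquad |\hat\gamma_j-\tilde\gamma_j|\le2v_j\sqrt{\log m}+(1+\omega)\|\Delta\|_\infty .$$
Therefore $\bar\Delta\le C\rho\sigma\sqrt{\log m}$, and
$$h_j+\omega\bar\Delta\le zV_j(\varepsilon_J)+C\rho\omega\,\sigma\sqrt{\log m}\le(1+o(1))\,\sigma\sqrt{2a_{jj}\log m}.\qquad∎$$
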